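# Limit Laws and Skewness of Estimated State Values in General Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A state value computed from observed transitions by the Bellman equation is nearly log-normal when the reward lies at the end of one long chain. We determine what replaces this law in a general Markov decision process. If rewards are non-negative, the logarithm of the estimated value of a policy is distributed, up to a small error, as a convex function of one normal variable. The transition graph is arbitrary. When the non-zero transition probabilities are bounded below, the number of observations per state-action pair need only be large compared with the effective horizon times a power of the logarithm of the problem size. Every non-decreasing convex function occurs for some sequence of mixed policies, so the result identifies all limit laws. It follows that the log-normal is the least skewed case. Its underestimation probability and its skewness coefficient are asymptotic lower bounds for all such processes, and attaining the second bound forces log-normality. The main tool is a dimension-free extension of Ehrhard's inequality to almost convex functions.

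## 1 Introduction

A reinforcement learning (RL) agent [1] ranks its options by estimated values $\hat V$, so its mistakes depend on the distribution of these estimates. Their bias and variance have been studied at length [2, 3], and sharp bounds on their additive error are available [4]. Recent work gives normal approximations [5] and skewness corrections to them [6]. Such approximations describe an estimate that is already close to its target. When rewards are far away, $\hat V$ can be wrong by a large factor even though every transition probability is estimated well.

Zhang, Tang and Yao [7] drew attention to this regime. They showed that the estimated value of a long chain is approximately log-normal. An estimate with scale parameter $\sigma$ then falls below its mean with probability $\frac12+\frac12\operatorname{erf}(\sigma/\sqrt8)$. For a general Markov decision process (MDP), they wrote $\hat V$ as a sum over paths and argued heuristically that positive rewards keep it roughly log-normal, and hence positively skewed. The paths are dependent and may be exponentially many, so this argument does not determine the law of $\hat V$ or the sign of its skewness.

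This paper treats general MDPs with non-negative rewards. Plot the quantiles of $\ln\hat V$ against those of a standard normal variable. Log-normality means that the plot is a straight line. We show that **the plot is always convex**, up to an error that depends on the transition graph only through the logarithm of its size (Theorem 3.7). As this error tends to zero, three conclusions follow.

- The limit laws of $\ln\hat V$, on any scale larger than the error, are exactly the laws of non-decreasing convex functions of a normal variable (Theorems 4.2 and 5.1).
- The formula of [7] is a universal lower bound on the probability that $\hat V$ falls below its mean (Theorem 4.1). For example, if the median of $\hat V$ is $e$ times its 16% quantile, this probability is at least about $0.69$.
- If $\hat V$ has coefficient of variation $c$, its skewness coefficient is at least the log-normal value $3c+c^3$. Equality implies that $\hat V$ is log-normal (Theorem 4.3).

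Sums of random products over paths are known in probability as directed polymers. Both non-log-normal [8] and log-normal [9] limits have been found for them, on particular lattices and at particular scales. The closest general result is Ehrhard's inequality [10]. It implies that a convex function of a normal vector has a convex quantile plot, which is skewness in the strong sense of van Zwet [11]. Its consequences for medians and tails appear in [12, 13], and a related moment inequality appears in [14].

These results do not apply to $\hat V$. Observed frequencies are discrete, and their logarithms lie on a curved surface. Treating the logarithms as normal makes an error at every step of a path, and the errors add up. We instead remove the discreteness at an exponentially small cost, and extend Borell's proof of Ehrhard's inequality [15] so that it tolerates a small negative curvature in every direction at once.

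Section 3 proves the convexity theorem and Section 4 derives its consequences. Section 5 uses chain MDPs to show that the conclusions are sharp, and that positive skewness can fail if the horizon is unrestricted.

## 2 Preliminaries

Let $(S,A,P,R,\gamma)$ be a finite discounted MDP with a fixed start state, rewards $R(s,a,s')\ge0$ and effective horizon $H=1/(1-\gamma)$. Non-positive rewards are covered by a change of sign. Every non-zero transition probability is at least $p>0$.

The policy is fixed in advance and may be *mixed*: at time zero it draws one of finitely many stationary stochastic policies, which it then follows. Write $V(x)$ for its value at the start state when the transition function is $x$. We assume $V(P)>0$.

A state-action pair $i=(s,a)$ indexes a *row* $x_i=(x_{i,j})_j$ of $x$. For each row, a fixed number $N_i\ge m\ge2$ of next states is observed, all independently. The observed frequencies form $\hat P$, and the Bellman equation returns $\hat V=V(\hat P)$. As in [7], skewness is measured about $\mathbb E\hat V$. This equals $V(P)$ if no row with a random outcome can be used twice in one trajectory.

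Let $\xi$ be a standard normal variable with distribution function $\Phi$. The *quantile plot* of $\hat V$ is

$$q(u)=\inf\{y:\Pr(\ln\hat V\le y)\ge\Phi(u)\}.$$

Thus $\ln\hat V$ has the law of $q(\xi)$, and the distribution $\ln\mathcal N(\mu,\sigma^2)$ corresponds to $q(u)=\mu+\sigma u$. Put

$$\Lambda=8\ln(|S||A|m),\qquad \Delta=\frac{C_0H\Lambda^3}{m}.$$

Constants denoted $C$ depend only on $p$ and may change between occurrences. The constant $C_0=C_0(p)$ is chosen large compared with all of them. We assume $\Delta\le1$ throughout Sections 3 and 4.

A sequence of problems is *regular* if $p$ is fixed and $\Delta\to0$. For fixed $\gamma$, this allows $\exp(o(m^{1/3}))$ states and actions, with no further condition on the graph or the rewards.

## 3 Convexity of Estimated State Values

The analysis has three steps. We first show that $\ln V$ is almost convex when each row is a slowly varying function of its own parameters. We then express the observed rows, up to a negligible error in law, as such functions of normal vectors. Finally, we transfer almost convexity to the quantile plot.

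### 3.1 Decomposing into Walks

Expanding the Bellman equation as in [7] gives

$$V(x)=\sum_w c_w\prod_{i,j}x_{i,j}^{\,n_{i,j}(w)}. \tag{1}$$

Here $w$ consists of a component of the mixed policy and a finite walk from the start state, and $n_{i,j}(w)$ counts the uses of transition $(i,j)$. The coefficient $c_w\ge0$ is the product of the component's weight, the action probabilities, the discount $\gamma^{|w|-1}$ and the last reward.

When $V(x)>0$, let $\mu_x$ be the distribution on $w$ proportional to the terms of (1). Write $n_i=\sum_jn_{i,j}$.

**Lemma 3.1.** *If $V(x)>0$, then $\mathbb E_{\mu_x}n_i\le H$ for every row $i$. Suppose $x'$ is obtained by multiplying the entries of one row by complex numbers $1+\zeta_j$, where $|\zeta_j|\le t\le1/(2H)$. Then (1) converges absolutely and uniformly in $\zeta$, and*

$$|V(x')/V(x)-1|\le2Ht.$$

*Proof.* Consider one stationary component, and let $s$ be the state of row $i$. Cut a walk at its first $k+1$ departures from $s$. This shows that the walks with more than $k$ departures have total weight $\alpha\lambda^kV_s$. Here $\alpha$ is the discounted probability of reaching $s$, $\lambda\le\gamma$ is the discounted probability of returning to it, and $V_s$ is the value at $s$.

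For $k=0$, this weight is at most the value of the component. Summing over components gives $\mu_x(n_i>k)\le\gamma^k$, which proves the first claim. The second follows from

$$\mathbb E_{\mu_x}(1+t)^{n_i}-1=t\sum_{k\ge0}(1+t)^k\mu_x(n_i>k)\le\frac{t}{1-\gamma(1+t)}\le2Ht.\qquad\square$$

The next lemma is a perturbed form of the log-convexity of positive sums used by Kingman [16].

**Lemma 3.2.** *Let each row be a function $T_i(g_i)$ of its own vector $g_i$, with the same support as the true row. Suppose that the logarithm of each non-zero entry has bounded gradient and a Hessian of operator norm at most $\kappa_0$. Then $F(g)=\ln V(T(g))$ is Lipschitz, and with $\kappa=H\kappa_0$,*

$$F\Big(\frac{g+g'}2\Big)\le\frac{F(g)+F(g')}2+\frac\kappa8|g-g'|^2. \tag{2}$$

*Proof.* Jensen's inequality under $\mu=\mu_{T(g)}$ gives

$$F(g+v)-F(g)\ge\sum_{i,j}\mathbb E_\mu[n_{i,j}]\,\big(\ln T_{i,j}(g_i+v_i)-\ln T_{i,j}(g_i)\big).$$

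Since $\mathbb E_\mu n_i\le H$ for all $g$, the function $F$ is Lipschitz. Adding the inequalities for $v$ and $-v$ yields

$$F(g+v)+F(g-v)-2F(g)\ge-\kappa_0\sum_i\mathbb E_\mu[n_i]\,|v_i|^2\ge-\kappa|v|^2.\qquad\square$$

The curvature $\kappa$ does not grow with the length of the walks, because different rows act on orthogonal coordinates.

### 3.2 Replacing Counts by Functions of Normal Vectors

Deterministic rows need no replacement. Fix a row with $N\ge m$ observations and non-zero probabilities $p_0,\dots,p_d$, where $1\le d<1/p$. Describe its counts by $y=(y_1,\dots,y_d)$, with $y_0=N-\sum_{j\ge1}y_j$, and write $y/N$ for the resulting probability vector. Put $z_j=(y_j-Np_j)/\sqrt N$.

Let $\nu$ be the normal density on $\mathbb R^d$ proportional to $\exp(-\sum_{j=0}^dz_j^2/(2p_j))$. The eigenvalues of its covariance lie between $1/C$ and $C$. Extend the multinomial probabilities to non-integer counts by

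$$f(y)=N!\prod_{j=0}^d\frac{p_j^{y_j}}{\Gamma(y_j+1)}.$$

For complex $z$ with $|z|\le\sqrt N/C$, Stirling's formula gives

$$f(y)=N^{-d/2}\nu(z)e^{\omega(z)},\qquad|\omega(z)|\le C(1+|z|^3)/\sqrt N, \tag{3}$$

where $\omega$ is analytic and is real for real $z$.

Let $\rho=C_1\sqrt\Lambda$, where $C_1=C_1(p)$ is so large that $\nu(z)\le e^{-11\Lambda}$ whenever $z$ is real and $|z|_\infty\ge\rho-1$. Let $B=\prod_{j=1}^dB_j$ be a box whose sides have half-integer endpoints within distance one of $Np_j\pm\rho\sqrt N$. By Hoeffding's inequality and the normal tail bound, we may also require that the multinomial law and the rescaled law $\nu$ each give mass at most $e^{-10\Lambda}$ to the complement of $B$. Since $\Delta\le1$, all of $y_0,\dots,y_d$ are at least $Np/2$ on $B$.

**Lemma 3.3.** *Let $\chi$ be a function of the row with $|\chi|\le1$. For each $j\ge1$, fix the other coordinates $y_k\in B_k$, $k\ge1$, arbitrarily. Suppose that $y_j\mapsto\chi(y/N)$ then extends analytically to a neighbourhood of the rectangle $B_j+\mathrm i[-2\Lambda,2\Lambda]$, with modulus at most $2$ on the rectangle. Then the observed row $\hat P_i$ satisfies*

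$$\Big|\mathbb E\chi(\hat P_i)-\int_B\chi(y/N)f(y)\,dy\Big|\le Ce^{-10\Lambda}.$$

*In particular, $|\int_Bf-1|\le Ce^{-10\Lambda}$.*

*Proof.* We use the Abel–Plana argument. If $K$ is analytic near the rectangle, the sum of $K$ over the integers in $B_j$ equals $\oint K(\zeta)(e^{2\pi\mathrm i\zeta}-1)^{-1}d\zeta$. On the upper half of the contour, write the kernel as $-1+e^{2\pi\mathrm i\zeta}/(e^{2\pi\mathrm i\zeta}-1)$. The term $-1$ contributes $\int_{B_j}K$. Because the endpoints are half-integers, it follows that

$$\Big|\sum_{k\in B_j\cap\mathbb Z}K(k)-\int_{B_j}K\Big|\le2\oint|K(\zeta)|\,e^{-2\pi|\operatorname{Im}\zeta|}\,|d\zeta|.$$

Apply this to $K=\chi f$, replacing summation by integration in one coordinate at a time. On the contours, $|\operatorname{Im}z|\le1$ and $|\omega|\le1$, so (3) gives $|K|\le CN^{-d/2}\nu(\operatorname{Re}z)$.

Each $B_j$ has length, and number of integer points, at most $3\rho\sqrt N$. The horizontal sides therefore contribute at most $C\rho^de^{-4\pi\Lambda}$ in total, and the vertical sides at most $C\rho^{d-1}e^{-11\Lambda}$. Adding the multinomial mass outside $B$ proves the bound. The last claim is the case $\chi=1$. $\square$

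**Lemma 3.4.** *There is a map $T_i$ from $\mathbb R^d$ to positive probability vectors whose log-entries have bounded gradients and Hessians of norm at most $C\Lambda^{3/2}/m$. For a standard normal vector $g_i$ and every measurable $\chi$ with $|\chi|\le1$, it satisfies*

$$\Big|\mathbb E\chi(T_i(g_i))-\int_B\chi(y/N)f(y)\,dy\Big|\le Ce^{-10\Lambda}.$$

*Proof.* Take a smooth cutoff $\theta$ equal to $1$ on $\{|z|_\infty\le\rho+1\}$ and to $0$ outside $\{|z|_\infty\le\rho+2\}$, with derivatives up to order three bounded by $C$. Put

$$r_0=\theta\,(e^\omega-1),\qquad r=r_0-\int r_0\,\nu.$$

By (3) and Cauchy's estimates, $r$ and its derivatives up to order three are bounded by $\varepsilon=C\Lambda^{3/2}/\sqrt N\le1/2$. Both $f$ and the rescaled $\nu$ have mass $1+O(e^{-10\Lambda})$ on $B$, so $|\int r_0\nu|\le Ce^{-10\Lambda}$. Hence $(1+r)\nu$ is a probability density within $Ce^{-10\Lambda}$, in $L^1$, of the rescaled function $f\mathbf 1_B$.

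We transport $\nu$ to $(1+r)\nu$ by Moser's method [17]. After a linear change of variables, which only affects constants, $\nu$ is standard normal. Let $O_\tau$ be the Ornstein–Uhlenbeck semigroup and define

$$v=\int_0^\infty\nabla O_\tau r\,d\tau=\int_0^\infty e^{-\tau}O_\tau\nabla r\,d\tau.$$

Since $r$ has mean zero, $\operatorname{div}(\nu v)=-r\nu$. Thus $(1+tr)\nu$ solves the continuity equation for the velocity field $v/(1+tr)$, $0\le t\le1$.

This field and its first two spatial derivatives are bounded by $C\varepsilon$. Its time-one flow therefore carries $\nu$ to $(1+r)\nu$. By Gronwall's inequality, the flow has first derivatives bounded by $C$ and second derivatives bounded by $C\varepsilon$. Undoing the linear change gives a map $g_i\mapsto z(g_i)$ with the same bounds.

Fix a smooth compactly supported function $\phi$ with $|\phi|\le p^2/2$ and $\phi(t)=t$ for $|t|\le p^2/4$. Set

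$$T_{i,j}=p_j+\phi(z_j/\sqrt N)\quad(j\ge1),\qquad T_{i,0}=1-\sum_{j\ge1}T_{i,j}.$$

On $B$ this is $y/N$, which gives the comparison of expectations. All entries are at least $p/2$. Their first derivatives are at most $C/\sqrt N$, and their second derivatives are at most $C(1/N+\varepsilon/\sqrt N)$. Taking logarithms gives the remaining claims. $\square$

From now on, $g=(g_i)$ is a standard normal vector and $F(g)=\ln V(T(g))$. By Lemmas 3.2 and 3.4, $F$ satisfies (2) with

$$\kappa=CH\Lambda^{3/2}/m. \tag{4}$$

**Lemma 3.5.** *For every $h\ge16H\Lambda/(mp)$ and every real $y$,*

$$\Big|\mathbb E\,\Phi\Big(\frac{y-\ln\hat V}h\Big)-\mathbb E\,\Phi\Big(\frac{y-F(g)}h\Big)\Big|\le e^{-9\Lambda}.$$

*Proof.* Replace $\hat P_i$ by $T_i(g_i)$ one row at a time. Condition on the other rows, and let $\chi=\Phi((y-\ln V)/h)$ as a function of row $i$. If $V$ vanishes at one positive probability vector, then by (1) it vanishes at all vectors on that support, and the replacement changes nothing.

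Otherwise $V>0$ on $B$. Adding an imaginary part of size at most $2\Lambda$ to a count changes the entries by relative amounts at most $t=4\Lambda/(mp)\le1/(4H)$. By Lemma 3.1, $V$ is analytic there and changes by a relative amount at most $2Ht\le1/2$. Its principal logarithm is therefore analytic, with imaginary part at most $4Ht\le h$ in modulus.

Since $|\Phi(a+\mathrm ib)|\le e^{b^2/2}$ for real $a,b$, Lemma 3.3 applies. Together with Lemma 3.4, it bounds the total error by $C|S||A|e^{-10\Lambda}\le e^{-9\Lambda}$. $\square$

### 3.3 Convexity of the Quantile Plot

For a function $u$ on $\mathbb R^D$, write $[u]=\Phi^{-1}(\mathbb E\Phi(u(g)))$. Borell [15] proved that a pointwise midpoint inequality between three functions passes to these averages. The following lemma allows a quadratic defect, at a cost independent of $D$. We follow his heat-flow argument and add a penalty that grows with time.

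**Lemma 3.6.** *Let $U\ge1$, $0<b\le1$ and $a=b/(64U^2)$. Suppose that the Lipschitz functions $u_1,u_2,u_3:\mathbb R^D\to[-U,U]$ satisfy*

$$u_3\Big(\frac{x+x'}2\Big)\ge\frac{u_1(x)+u_2(x')}2-a|x-x'|^2\quad\text{for all }x,x'.$$

*Then $[u_3]\ge\frac12([u_1]+[u_2])-b$.*

*Proof.* For $0\le t\le1$, put $u_k(t,x)=\Phi^{-1}(\mathbb E\Phi(u_k(x+\sqrt t\,g)))$. These functions are continuous, take values in $[-U,U]$, and are uniformly Lipschitz in $x$. For $t>0$ they are smooth, and the heat equation becomes

$$\partial_tu_k=\tfrac12\operatorname{tr}\nabla^2u_k-\tfrac12u_k|\nabla u_k|^2. \tag{5}$$

For small $\epsilon>0$, define

$$E=u_3\big(t,\tfrac{x+x'}2\big)-\tfrac12u_1(t,x)-\tfrac12u_2(t,x'),$$

$$W=E+b+a(1+t)|x-x'|^2+\epsilon\sqrt{1+|x|^2}+\epsilon\sqrt{1+|x'|^2}+t\sqrt\epsilon.$$

The function $W$ is positive at $t=0$, and it tends to infinity with $|x|+|x'|$ uniformly in $t$. Suppose it vanishes somewhere, and take a zero with the smallest $t$. This point is a spatial minimum, at which $\partial_tW\le0$ and $E\le-b$.

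Write $\alpha=\nabla u_3$ and $\beta=4a(1+t)(x-x')$ at this point. Below, the constants in $O(\epsilon)$ may depend on $D$ and on the three functions, but not on $\epsilon$. The first-order conditions give

$$\nabla u_1=\alpha+\beta+O(\epsilon),\qquad\nabla u_2=\alpha-\beta+O(\epsilon).$$

Moving $x$ and $x'$ by the same vector leaves $|x-x'|$ unchanged. The second-order conditions in these directions give

$$\operatorname{tr}\big(\nabla^2u_3-\tfrac12\nabla^2u_1-\tfrac12\nabla^2u_2\big)\ge-O(\epsilon).$$

The gradients are bounded, so substitution in (5) yields

$$\begin{aligned}
\partial_tE&\ge-\tfrac12E|\alpha|^2+\tfrac12(u_1-u_2)\langle\alpha,\beta\rangle+\tfrac14(u_1+u_2)|\beta|^2-O(\epsilon)\\
&\ge\tfrac12b|\alpha|^2-U|\alpha||\beta|-\tfrac12U|\beta|^2-O(\epsilon)\\
&\ge-U^2|\beta|^2/b-O(\epsilon)\\
&\ge-a|x-x'|^2-O(\epsilon).
\end{aligned}$$

The last step uses $|\beta|\le8a|x-x'|$. Hence $\partial_tW\ge\sqrt\epsilon-O(\epsilon)>0$ for small $\epsilon$, a contradiction. Thus $W(1,0,0)>0$, and letting $\epsilon\to0$ proves the lemma. $\square$

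**Theorem 3.7.** *Suppose $\Delta\le1$. For every $\eta\in[1/m,1]$, there is an increasing convex function $\psi$ on $[-3\sqrt\Lambda,3\sqrt\Lambda]$ such that*

$$\psi(u-\eta)-\frac\Delta\eta\;\le\;q(u)\;\le\;\psi(u+\eta)+\frac\Delta\eta\qquad\text{for all }|u|\le2\sqrt\Lambda.$$

The quantiles left out have total probability at most $(|S||A|m)^{-16}$.

*Proof.* Put $b=\eta/7$, $\delta=\Delta/\eta$, $M=5\sqrt\Lambda$ and $h=\delta/M$. This $h$ is admissible in Lemma 3.5. We have $\Phi(-M)\le e^{-9\Lambda}$. Since $b\ge1/(7m)$, we also have

$$|\Phi(u\pm b)-\Phi(u)|>2e^{-9\Lambda}\qquad\text{for }|u|\le3\sqrt\Lambda. \tag{6}$$

The function $G(y)=[(y-F)/h]$ is a continuous increasing bijection of $\mathbb R$. Let $I$ be the interval on which $|G|\le3\sqrt\Lambda$.

*(Step 1: midpoints.)* Take $y_1,y_2\in I$ with midpoint $y_3$, and put $v_k=(y_k-F)/h$. Obtain $u_1,u_2$ by clipping $v_1,v_2$ to $[-3M,M]$, and $u_3$ by clipping $v_3$ to $[-M,M]$.

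We check the hypothesis of Lemma 3.6 with $U=3M$. By (4) and the choice of $C_0$,

$$bh=\frac{\Delta}{35\sqrt\Lambda}\ge1800\kappa\Lambda,\qquad\text{so}\qquad\frac\kappa{8h}\le\frac b{64U^2}=a.$$

If $v_1(x)$ or $v_2(x')$ is below $-3M$, the average of $u_1(x)$ and $u_2(x')$ is at most $-M\le u_3$. Otherwise, by (2), this average is at most

$$\min\Big\{M,\;v_3\big(\tfrac{x+x'}2\big)+a|x-x'|^2\Big\}\le u_3\big(\tfrac{x+x'}2\big)+a|x-x'|^2.$$

So the lemma applies. Clipping changes each $\mathbb E\Phi(v_k)$ by at most $\Phi(-M)$, so (6) gives $|[u_k]-G(y_k)|\le b$. Therefore

$$G(y_3)\ge\tfrac12\big(G(y_1)+G(y_2)\big)-3b. \tag{7}$$

*(Step 2: a concave approximation.)* We argue as in [18]. For $y_1,y_2\in I$ and $0\le\lambda\le1$, let

$$J(\lambda)=(1-\lambda)G(y_1)+\lambda G(y_2)-G\big((1-\lambda)y_1+\lambda y_2\big).$$

By (7), $J(\lambda)\le\frac12J(2\lambda)+3b$ for $\lambda\le1/2$, and the symmetric bound holds for $\lambda\ge1/2$. Hence $\max J\le6b$.

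The least concave majorant $\bar G$ of $G$ on $I$ thus satisfies $G\le\bar G\le G+6b$. It is continuous and agrees with $G$ at the endpoints. It attains its maximum only at the right endpoint, so it is strictly increasing. Its inverse $\psi$ is increasing and convex on $[-3\sqrt\Lambda,3\sqrt\Lambda]$.

*(Step 3: returning to $\hat V$.)* Since $\delta=Mh$,

$$\Pr(\ln\hat V\le y-\delta)-\Phi(-M)\le\mathbb E\,\Phi\Big(\frac{y-\ln\hat V}h\Big)\le\Pr(\ln\hat V\le y+\delta)+\Phi(-M).$$

For $y\in I$, Lemma 3.5 and (6) now give

$$\Pr(\ln\hat V\le y-\delta)<\Phi(\bar G(y)+\eta),\qquad\Pr(\ln\hat V\le y+\delta)\ge\Phi(\bar G(y)-\eta).$$

Take $y=\psi(u-\eta)$ in the first inequality and $y=\psi(u+\eta)$ in the second. $\square$

## 4 Skewness of Estimated State Values, and Limit Laws

A convex plot lies above its tangents, and each tangent describes a log-normal distribution. This section uses that comparison to bound underestimation and to characterise log-normality.

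### 4.1 Impact of the Spread on Underestimation

Define the *spread* of $\hat V$ by $\sigma=q(0)-q(-1)$. It is the logarithm of the ratio between the median and the $\Phi(-1)$-quantile. For a log-normal distribution, it equals the scale parameter.

**Theorem 4.1.** *If $\sigma\ge6\Delta^{1/3}$, then*

$$\Pr(\hat V<\mathbb E\hat V)\ge\frac12+\frac12\operatorname{erf}\Big(\frac\sigma{\sqrt8}\Big)-100\max\Big\{\sqrt{\frac\Delta\sigma},\frac1m\Big\}.$$

*Proof.* The first two terms sum to $\Phi(\sigma/2)$. Let $\eta$ be the maximum in the statement. We may assume $\eta\le1/100$. Take $\psi$ from Theorem 3.7, and note that $\delta=\Delta/\eta\le\eta\sigma$.

The chord of $\psi$ over $[-1-\eta,\eta]$ has slope at least $(\sigma-2\delta)/(1+2\eta)\ge(1-4\eta)\sigma$. Put

$$k_0=\min\{(1-4\eta)\sigma,\sqrt\Lambda\},\qquad u_0=k_0/2-5\eta.$$

The hypothesis gives $\sigma\ge14\eta$, so $k_0\ge12\eta$ and $u_0\ge\eta$. A supporting line of $\psi$ at $u_0$ therefore has slope $k\ge(1-4\eta)\sigma\ge k_0$.

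Let $J(t)=\ln\mathbb E[e^{t\xi};|\xi|\le2\sqrt\Lambda]$. This function is convex with $J(0)\le0$, so $J(t)/t$ is non-decreasing for $t>0$. Completing the square gives

$$J(k_0)\ge k_0^2/2+\ln\big(1-2\Phi(-\sqrt\Lambda)\big)\ge k_0^2/2+\ln(1-m^{-4})\ge k_0(k_0/2-\eta).$$

Since $\mathbb E\hat V=\mathbb Ee^{q(\xi)}$, the lower bound of Theorem 3.7 and the supporting line yield

$$\ln\mathbb E\hat V\ge\psi(u_0)-\delta-k(u_0+\eta)+J(k)\ge\psi(u_0)-\delta+3\eta k>\psi(u_0)+\delta.$$

The last expression is at least $q(u_0-\eta)$. Hence $\Pr(\hat V<\mathbb E\hat V)\ge\Phi(k_0/2-6\eta)$.

If $k_0=(1-4\eta)\sigma$, this is at least $\Phi(\sigma/2)-4\eta$, because $\Phi'(t)\le0.4$ and $t\Phi'(t)\le0.25$. If $k_0=\sqrt\Lambda$, it is at least $1-e^{-\Lambda/8}-3\eta\ge1-4\eta$. $\square$

When $\hat V$ is unbiased, the same bound holds for the probability that the agent prefers a risk-free alternative whose value is just below $V(P)$.

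### 4.2 Limit Laws and a Criterion for Log-normality

**Theorem 4.2.** *Along a regular sequence, let $a_n$ and $b_n>0$ be constants with $b_n/\Delta_n\to\infty$. Suppose $(\ln\hat V_n-a_n)/b_n$ converges in law on $[-\infty,\infty)$ to a variable $X$ that is not almost surely $-\infty$. Then $X$ has the law of $\psi(\xi)$ for a non-decreasing convex function $\psi:\mathbb R\to\mathbb R$.*

*Proof.* Apply Theorem 3.7 with $\eta_n=\max\{\sqrt{\Delta_n/b_n},1/m_n\}\to0$. For each fixed $u$ and large $n$,

$$q_n(u-\eta_n)-\eta_nb_n\le\psi_n(u)\le q_n(u+\eta_n)+\eta_nb_n.$$

Let $\psi(u)$ be the $\Phi(u)$-quantile of $X$. At every continuity point of $\psi$, the functions $(q_n-a_n)/b_n$ converge to $\psi$. By monotonicity, so do the convex functions $(\psi_n-a_n)/b_n$.

These limits are less than $+\infty$. If one of them were $-\infty$, convexity and monotonicity would make all of them $-\infty$, which is excluded. Convex functions with finite limits on a dense set converge everywhere to a continuous convex function. Since $\psi$ is monotone, it equals that function. $\square$

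By the supporting line at zero, $\mathbb E\psi(\xi)\ge\psi(0)$, with equality only when $\psi$ is affine. A non-constant limit of $\ln\hat V$ is therefore normal exactly when its mean equals its median.

There is also a criterion in terms of three moments of $\hat V$ itself. It plays the role that the fourth moment theorem of Nualart and Peccati [19] plays for normal limits.

**Theorem 4.3.** *Along a regular sequence, suppose $\sqrt{\operatorname{Var}\hat V_n}/\mathbb E\hat V_n\to c\in(0,\infty)$. Then*

$$\liminf_{n\to\infty}\frac{\mathbb E(\hat V_n-\mathbb E\hat V_n)^3}{(\operatorname{Var}\hat V_n)^{3/2}}\ge3c+c^3.$$

*If the ratio converges to $3c+c^3$, then $\hat V_n/\mathbb E\hat V_n$ converges in law to $\ln\mathcal N(-\tau^2/2,\tau^2)$, where $\tau^2=\ln(1+c^2)$.*

*Proof.* Consider any subsequence on which the ratio has a finite limit and $Z_n=\hat V_n/\mathbb E\hat V_n$ converges in law to some $Z$. The third moments are bounded, so

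$$\mathbb EZ=1,\qquad\mathbb EZ^2=1+c^2,\qquad\mathbb EZ^3\le\lim\mathbb EZ_n^3.$$

By Theorem 4.2, we may take $Z=e^{\psi(\xi)}$ with $\psi$ non-decreasing and convex. Put $\ell(u)=\tau u-\tau^2/2$ and $Z'=e^{\ell(\xi)}$. The variable $Z'$ has the same first two moments as $Z$, and its skewness coefficient is $3c+c^3$. Since $(Z_n)$ is tight, both claims follow once we show that $\psi\ne\ell$ implies $\mathbb EZ^3>\mathbb EZ'^3$.

We use the crossing argument of [20]. Suppose $\psi\ne\ell$. The means agree, so $\{\psi<\ell\}$ is a non-empty interval $(u_1,u_2)$. Put $z_k=e^{\ell(u_k)}\in[0,\infty]$. By monotonicity,

$$\begin{cases}Z'\le Z\le z_1&\text{if }\xi\le u_1,\\ z_1\le Z<Z'\le z_2&\text{if }u_1<\xi<u_2,\\ z_2\le Z'\le Z&\text{if }\xi\ge u_2.\end{cases}$$

If $u_2=\infty$, then $\int_{Z'}^Z(z-z_1)\,dz$ is non-positive, and is negative with positive probability. This contradicts the equality of the first two moments, so $z_2$ is finite.

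Now $\int_{Z'}^Z(z-z_1)(z-z_2)\,dz$ is non-negative in all three cases and positive in the second. Its expectation is $(\mathbb EZ^3-\mathbb EZ'^3)/3$. $\square$

### 4.3 Impact of the Max Operator

Maximising over policies preserves (2), but it destroys the analyticity used in Lemma 3.3. That lemma is not needed when the rows have densities, as they do in posterior sampling.

**Proposition 4.4.** *Draw the rows independently from Dirichlet distributions with parameters $N_iP_{i,j}$ on their supports. Then Theorems 3.7 and 4.1–4.3 hold for the optimal value of the sampled MDP.*

*Proof.* By Stirling's formula, the density $f$ of $N$ times such a row satisfies (3). Each entry of the row is sub-Gaussian with variance proxy at most $1/(4N)$ [21], so $f$ has mass at most $e^{-10\Lambda}$ outside $B$. The proof of Lemma 3.4 uses only these two facts. The sampled transition function is thus within $e^{-9\Lambda}$ of $T(g)$ in total variation, which replaces Lemma 3.5.

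The logarithm of the optimal value at $T(g)$ is a maximum over the finitely many deterministic stationary policies of positive value. Each term is Lipschitz and satisfies (2), so the maximum does too. The remaining proofs are unchanged. $\square$

## 5 Examples

This section shows that the bounds of Section 4 are attained, that all convex limits occur, and that a restriction on the horizon is needed.

The examples use a chain of $L$ gates. At each gate, a *safe* action advances with probability $1$. A *risky* action advances with probability $1/2$ and otherwise ends the episode. Passing the last gate pays $1$. Each row is observed $m$ times, and $\gamma=1/2$ unless stated otherwise.

Write $(1+\varepsilon_j)/2$ for the observed success frequency of the risky action at gate $j$. The $\varepsilon_j$ are independent and symmetric, with $\mathbb E\varepsilon_j^2=1/m$ and $\mathbb E\varepsilon_j^4\le3/m^2$.

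First let $L=\lfloor\tau^2m\rfloor$, and let the policy always take the risky action. The second and third moments of $\hat V/\mathbb E\hat V$ are $(1+1/m)^L\to e^{\tau^2}$ and $(1+3/m)^L\to e^{3\tau^2}$. Equality therefore holds in Theorem 4.3, which gives a log-normal limit of the kind found in [7]. The bound of Theorem 4.1 is then attained in the limit as well.

**Theorem 5.1.** *For every non-decreasing convex $\psi:\mathbb R\to\mathbb R$, there is a regular sequence with constants $a_n,b_n$ such that $b_n/\Delta_n\to\infty$ and $(\ln\hat V_n-a_n)/b_n$ converges in law to $\psi(\xi)$.*

*Proof.* The function $\psi$ is a pointwise limit of maxima of finitely many supporting lines. By a diagonal argument and a rescaling of $b_n$, it suffices to treat $\psi(u)=\max_k(\alpha_k+\beta_ku)$ with finitely many $\beta_k\in[0,1]$.

Take $L=m^2$, so that $\Delta=O((\ln m)^3/m)$. Let component $k$ choose the risky action with probability $2\beta_k/(1+\beta_k)$ at every gate. Its estimated value $\hat V_k$ is a constant multiple of $\prod_j(1+\beta_k\varepsilon_j)$.

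With probability tending to one, all $|\varepsilon_j|\le1/2$. In that range, $|\ln(1+\beta_k\varepsilon_j)-\beta_k\varepsilon_j|\le\varepsilon_j^2$. The sum of these remainders, each set to zero outside that range, has variance at most $3L/m^2=3$. Hence, for constants $d_k=d_k(m)$,

$$\ln\hat V_k=d_k+\beta_k\sum_j\varepsilon_j+O_{\Pr}(1).$$

By the central limit theorem, $m^{-1/2}\sum_j\varepsilon_j$ converges in law to $\xi$. Give component $k$ the weight $\exp(a+\alpha_k\sqrt m-d_k)$, where $a$ makes the weights sum to one. The logarithm of a sum with a fixed number of terms is within a constant of the logarithm of its largest term. Thus $(\ln\hat V-a)/\sqrt m$ converges in law to $\max_k(\alpha_k+\beta_k\xi)$. $\square$

Log-normality also fails for stationary policies. Let the first action choose at random between two disjoint chains of $m^2$ gates, and let all later actions be risky. The same expansion gives as the limit the maximum of two independent normal variables.

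Finally, positive rewards alone do not imply positive skewness. Take two chains of $m$ gates, entered from the start state with probabilities $2/3$ and $1/3$. The policy always takes the risky action, and a failure now returns it to the start. Completing either chain ends the episode, and only the first pays $1$.

Let $X_1,X_2$ be the products of the observed success frequencies in the two chains. They are positive with probability tending to one. In that case $\hat V\to2X_1/(2X_1+X_2)$ as $\gamma\to1$. The expansion above, whose remainder now has variance $O(1/m)$, shows that $\ln(X_1/X_2)$ converges in law to $\sqrt2\,\xi$. If $\gamma$ tends to one fast enough with $m$, then $\hat V$ converges in law to

$$\lambda(\ln2+\sqrt2\,\xi),\qquad\text{where }\lambda(t)=1/(1+e^{-t}).$$

The derivative $\lambda'$ is even and decreases in $|t|$. Hence $\lambda(\ln2+t)+\lambda(\ln2-t)<2\lambda(\ln2)$ for $t\ne0$, and the mean of the limit is below its median. Since $\hat V\le1$, the means converge, and $\Pr(\hat V<\mathbb E\hat V)$ tends to a number below $1/2$. Some condition relating $m$ to $H$ is therefore necessary in Theorem 4.1.

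## 6 Conclusion and Future Work

With non-negative rewards and $\Delta\to0$, the logarithm of an estimated state value behaves as a convex function of one normal variable, and every non-decreasing convex function can occur. The log-normal law of a single chain is the boundary case. It has the smallest underestimation probability for a given spread, and it is the only limit with the smallest skewness for a given coefficient of variation.

Several questions remain open. We have not optimised $C_0$, the power of $\Lambda$ or the dependence on $H$, so the bounds are not numerical guarantees for small samples. Theorem 5.1 uses mixed policies, and we do not know exactly which limits stationary policies produce. We have treated optimal values for Dirichlet samples but not for raw frequencies. It would also be useful to know whether the same convexity holds for adaptively collected data and for temporal-difference updates.

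## References

[1] R. S. Sutton and A. G. Barto. *Reinforcement Learning: An Introduction*. MIT Press, 1998.

[2] S. Mannor, D. Simester, P. Sun, and J. N. Tsitsiklis. Bias and variance approximation in value function estimates. *Management Science*, 53, 2007.

[3] H. van Hasselt. Double Q-learning. In *Advances in Neural Information Processing Systems*, 2010.

[4] A. Pananjady and M. J. Wainwright. Instance-dependent $\ell_\infty$-bounds for policy evaluation in tabular reinforcement learning. arXiv:1909.08749, 2019.

[5] X. Liu. Sharp Gaussian approximation for Q-learning. arXiv:2611.19850, 2026.

[6] S. Wang. Understanding the asymptotic transience of Q-learning via distributional expansion. arXiv:2611.14926, 2026.

[7] L. Zhang, K. Tang, and X. Yao. Log-normality and skewness of estimated state/action values in reinforcement learning. In *Advances in Neural Information Processing Systems*, 2017.

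[8] T. Alberts, K. Khanin, and J. Quastel. The intermediate disorder regime for directed polymers in dimension 1+1. *Annals of Probability*, 42, 2014.

[9] F. Caravenna, R. Sun, and N. Zygouras. Universality in marginally relevant disordered systems. *Annals of Applied Probability*, 27, 2017.

[10] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, 53, 1983.

[11] W. R. van Zwet. *Convex Transformations of Random Variables*. Mathematisch Centrum, 1964.

[12] S. Kwapień. A remark on the median and the expectation of convex functions of Gaussian vectors. In *Probability in Banach Spaces 9*, 1994.

[13] G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. *Annals of Probability*, 46, 2018.

[14] W.-K. Chen. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. Preprint, 2023.

[15] C. Borell. The Ehrhard inequality. *Comptes Rendus Mathématique*, 337, 2003.

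[16] J. F. C. Kingman. A convexity property of positive matrices. *Quarterly Journal of Mathematics*, 12, 1961.

[17] J. Moser. On the volume elements on a manifold. *Transactions of the American Mathematical Society*, 120, 1965.

[18] C. T. Ng and K. Nikodem. On approximately convex functions. *Proceedings of the American Mathematical Society*, 118, 1993.

[19] D. Nualart and G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. *Annals of Probability*, 33, 2005.

[20] S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific Journal of Mathematics*, 13, 1963.

[21] O. Marchal and J. Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electronic Communications in Probability*, 22, 2017.
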